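\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\def\E{\mathbb E}\def\ee{\mathrm e}\def\Nc{\mathcal N}\def\Vc{\mathcal V}
\def\A{\mathbf A}\def\Ah{\widehat{\A}}\def\B{\mathbf B}\def\D{\mathbf D}
\def\G{\mathbf G}\def\H{\mathbf H}\def\Hh{\widehat{\H}}\def\Ht{\widetilde{\H}}
\def\I{\mathbf I}\def\J{\mathbf J}\def\K{\mathbf K}\def\M{\mathbf M}
\def\N{\mathbf N}\def\P{\mathbf P}\def\Q{\mathbf Q}\def\R{\mathbf R}
\def\S{\mathbf S}\def\T{\mathbf T}\def\W{\mathbf W}\def\X{\mathbf X}
\def\Y{\mathbf Y}\def\Z{\mathbf Z}\def\De{\mathbf\Delta}
\def\c{\mathbf c}\def\e{\mathbf e}\def\g{\mathbf g}\def\h{\mathbf h}
\def\p{\mathbf p}\def\r{\mathbf r}\def\v{\mathbf v}\def\x{\mathbf x}
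\def\y{\mathbf y}\def\one{\mathbf 1}\def\zero{\mathbf 0}

\title{Low-precision matrix inversion by determinantal averaging:\\
a square-root law for Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination divides by numbers that it has computed, so its output
is biased even when every operation is rounded without bias. We show that
determinantal averaging, which was introduced for subsampled Hessians,
removes this bias exactly, for every invertible matrix, pivoting rule and
precision. By bounding the moments of the determinantal weights, we then
obtain a perturbation theory for linear systems with random, adaptively
generated errors. The classical worst-case componentwise error bound remains
true when every entry in it is replaced by its square. This square-root law
holds to all orders, has no dimension factor, and stays valid when the
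backward error is far larger than the smallest singular value. For a
$d\times d$ positive definite matrix $\H$ with unit diagonal and roundoff
$u$, it bounds the relative errors of the solution and the determinant, and
the convergence factor of iterative refinement, by
$\widetilde O(u\sqrt d\,\|\H^{-1}\|_F)$. The error bounds are tight up to a
logarithm. For arbitrarily ill-conditioned matrices, the same moments bound
the number of GMRES iterations needed with a low-precision preconditioner.
\end{abstract}

\section{Introduction}

Linear systems are increasingly solved in arithmetic that is correct only on
average. Under \emph{stochastic rounding}, a real number is replaced by one
of its two floating-point neighbors, chosen at random so that the mean is
preserved. Matrix products and triangular solves are then unbiased, but
Gaussian elimination is not \cite{CHM21}. It returns the exact factors of a
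random matrix $\Ah=\A+\De$, and although $\E[\Ah]=\A$, the inverse of $\Ah$
is a biased estimate of $\A^{-1}$. This nonlinearity is also the obstacle to
a sharp error analysis. One usually linearizes in $\De$, which is justified
only as the roundoff tends to zero, or bounds the size of $\De$ and then
treats it as adversarial, which discards its randomness.

Derezi\'nski and Mahoney \cite{DM19} met the same \emph{inversion bias} for
sums of independently scaled rank-one matrices, and removed it by weighting
each inverse with a determinant. In this paper, we show that these weights
also remove the bias caused by rounding, and that their moments govern the
accuracy of low-precision solvers. We begin with the general results, and
then turn to linear solvers and Newton's method.

\begin{theorem}\label{t:key}
Let $\Ah$ be the product of the factors computed from a square matrix $\A$
by Gaussian elimination with stochastic rounding, in any precision and with
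any pivoting rule. Then
\[
\E\big[\det(\Ah)\big]=\det(\A)\qquad\text{and}\qquad
\E\big[\adj(\Ah)\big]=\adj(\A).
\]
\end{theorem}

Here $\adj$ is the adjugate, which equals $\det(\Ah)\Ah^{-1}$ when $\Ah$ is
invertible. From now on, let $\A$ be an invertible $d\times d$ matrix and let
$\X=\A^{-1}\Y$ for a fixed right-hand side $\Y$ (we write $\x,\y$ for a
single column). Given $m$ independent runs, define
\[
\textbf{Determinantal average:}\qquad
\widehat\X_m=\frac{\sum_{t=1}^m\adj(\Ah_t)\,\Y}{\sum_{t=1}^m\det(\Ah_t)}.
\]
Thus each computed solution is weighted by the signed product of its pivots.
By Theorem~\ref{t:key}, $\widehat\X_m\to\X$ almost surely, even if the only
nonzero numbers available to the elimination are signed powers of two.

Our main result is a finite-sample bound, which is of interest already for a
single unweighted run, $m=1$. It needs only the following property of the
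backward error.

\begin{definition}\label{d:mart}
A random matrix $\De=\sum_{s=1}^T\xi_s\Z_s$ is an \emph{entrywise martingale
with budget} $\S$ if the following hold for some filtration. The matrix
$\Z_s=\e_{i_s}\e_{j_s}^\top$ and a number $h_s\ge0$ are determined before
step $s$. The variable $\xi_s$ is revealed at step $s$, has conditional mean
zero, and satisfies $|\xi_s|\le h_s$. Finally, $\sum_sh_s^2\Z_s\le\S$
entrywise, where $\S$ is deterministic.
\end{definition}

Let $\M^{\circ2}$ denote the matrix of squared entries of $\M$. We measure
errors by $\|\M\|_\W^2=\sum_{ij}W_{ij}|M_{ij}|^2$ for arbitrary fixed weights
$W_{ij}\ge0$, which covers single entries as well as Euclidean norms. Define
\[
\B=(\A^{-1})^{\circ2}\,\S,\qquad
\theta^2=\sup_{j\ge1}\tr(\B^j)^{1/j},\qquad
\Vc(\ell)=\Big\langle\W,\ \sum_{j\ge1}(\ell\B)^j\,\X^{\circ2}\Big\rangle .
\]
The letters $C,C'$ stand for sufficiently large absolute constants,
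$\delta\in(0,1)$, and $\rho(\cdot)$ is the spectral radius.

\begin{theorem}\label{t:finite}
Let $\Ah_t=\A+\De_t$, where $\De_1,\dots,\De_m$ are independent entrywise
martingales with budget $\S$, and let $\ell=C\log(\ee/\delta)$. If
$\ell\theta^2\le\frac12$, then with probability at least $1-\delta$,
\[
\mathrm{(a)}\ \ \bigg|\frac1m\sum_{t=1}^m\frac{\det(\Ah_t)}{\det(\A)}-1\bigg|
\le\theta\sqrt{\frac\ell m}
\qquad\text{and}\qquad
\mathrm{(b)}\ \ \big\|\widehat\X_m-\X\big\|_\W^2\le\frac{\Vc(\ell)}m .
\]
\end{theorem}

For comparison, the worst-case bound of Bauer and Skeel (see
\cite[Ch.~7]{Hig02}) states that if $|\De|\le\M$ entrywise and
$\rho(|\A^{-1}|\M)<1$, then
\[
|\Ah^{-1}\Y-\X|\ \le\ \sum_{j\ge1}\big(|\A^{-1}|\,\M\big)^j\,|\X| .
\]
Part (b) is this series with every entry squared. So errors add in
quadrature in each of its terms, and the range of validity widens
accordingly. The parameter $\theta$ is invariant under row and column
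scalings. For a \emph{uniform budget} $\S=\sigma^2\one\one^\top$, the matrix
$\B$ has rank one and $\B^j=\tr(\B)^{j-1}\B$. Hence, when
$\ell\theta^2\le\frac12$,
\begin{equation}\label{eq:uniform}
\theta=\sigma\|\A^{-1}\|_F,\qquad
\Big[\sum_{j\ge1}(\ell\B)^j\x^{\circ2}\Big]_i
\le2\ell\sigma^2\,\|\e_i^\top\A^{-1}\|^2\,\|\x\|^2,
\end{equation}
and (b) gives $\|\widehat\x_m-\x\|\le\theta\sqrt{2\ell/m}\,\|\x\|$. For
independent errors of variance $\sigma^2$ we have
$\E\|\A^{-1}\De\|^2\ge d\sigma^2\|\A^{-1}\|^2$. The theorem therefore applies
in cases where $\|\A^{-1}\De\|$ is of order $\sqrt d$, whereas normwise
perturbation theory needs it to be below one. Appendix~\ref{a:tight} shows
that both the error bound and the condition on $\theta$ are sharp up to
constants.

\subsection{Low-precision linear solvers}

A mixed-precision solver performs the $O(d^3)$ operations of the
factorization in low precision. It then corrects the solution by steps that
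cost $O(d^2)$ each, which we treat as exact. Suppose that partial pivoting is
used with roundoff $u$, and that the entries of $\A$ and of the computed
Schur complements are bounded by $g$ in absolute value. Then $\De$ has the
uniform budget $\sigma^2=5du^2g^2$ (Lemma~\ref{l:backward}). We do not need
such a bound to hold surely: in the analysis, a run can be frozen just before
it would exceed its budget. So our results hold for any $\S$, once the
probability that a run exceeds $\S$ is added to $\delta$.

The simplest correction is iterative refinement,
$\x_{j+1}=\x_j+\Ah^{-1}(\y-\A\x_j)$ with $\x_0=\zero$. All of its steps reuse
the same $\De$, so the iterates depend on the errors. Nevertheless, it
converges as if the errors were drawn afresh at each step.

\begin{theorem}\label{t:refine}
Let $\Ah=\A+\De$, where $\De$ is an entrywise martingale with budget $\S$,
and let $\ell=C\log(\ee/\delta)$. If $r\ge1$ and
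$\ell r^2\theta^2\le\frac12$, then with probability at least $1-\delta$ the
matrix $\Ah$ is invertible, $\rho(\I-\Ah^{-1}\A)<1/r$, and
\[
\|\x_j-\x\|_\W^2\le r^{-2j}\,\Vc(\ell r^2)\qquad\text{for all }j\ge1.
\]
In particular, for a uniform budget with $\ell\theta^2\le\frac12$, we get
$\|\x_j-\x\|\le\big(\sqrt{2\ell}\,\sigma\|\A^{-1}\|_F\big)^j\|\x\|$.
\end{theorem}

When $\theta$ is large, refinement can diverge, and the factors are used to
precondition GMRES instead \cite{CH17}. The next result places no restriction
on the precision or the conditioning. Its proof bounds the number of
iterations by the logarithm of the second moment of a determinantal weight.

\begin{theorem}\label{t:gmres}
Let $\Ah=\A+\De$, where $\De$ is an entrywise martingale with uniform budget
$\sigma^2$, and define
\[
k_\sigma=\max_{t\ge0}\Big\{\log\det\big(\I+36\,t\sigma^2(\A^\top\A)^{-1}\big)-t\Big\}.
\]
Let $\epsilon\in(0,1)$ and $j\ge k_\sigma+\log_2\frac9{\epsilon\delta}$. With
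probability at least $1-\delta$, if $\Ah$ is invertible, then
$\mathrm{span}\{(\Ah^{-1}\A)^i\Ah^{-1}\y:0\le i<j\}$ contains a vector within
distance $\epsilon\|\x\|$ of $\x$. In that case, $j$ steps of
right-preconditioned GMRES leave a residual of at most $\epsilon\|\A\|\|\x\|$.
\end{theorem}

To interpret $k_\sigma$, let $s_1\le\dots\le s_d$ be the singular values of
$\A$. Then $k_\sigma=0$ if $\theta\le\frac16$, and
\begin{equation}\label{eq:ksigma}
k_\sigma\le k\log\Big(1+\frac{72k\sigma^2}{s_1^2}\Big)\ \text{ if }
\sum_{i>k}\frac{\sigma^2}{s_i^2}\le\frac1{72},
\qquad\quad
k_\sigma\le\frac{9\pi^2\sigma^2}{s_1^2}\ \text{ if } s_i\ge is_1\text{ for all }i.
\end{equation}
So each of a few very small singular values costs only a logarithmic number
of iterations. In the second case, as many as $\sigma\sqrt d/s_1$ singular
values can lie below the noise level $\sigma\sqrt d$, yet
$O(\sigma^2/s_1^2)$ extra iterations suffice, whatever the dimension. We do
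not know whether $k_\sigma$ is optimal.

\subsection{Low-precision Newton's method and uncertainty quantification}

In the distributed model of \cite{DM19}, the goal is the Newton step
$\p=\H^{-1}\g$, where $\H=\frac1n\sum_{i=1}^n\v_i\v_i^\top+\lambda\I$ and
$\lambda>0$. Each machine keeps each term independently with probability
$k/n$ and rescales it by $n/k$. The analysis there takes the local
determinants and inverses to be exact. This is not needed for consistency.

\begin{corollary}\label{c:limit}
Suppose that each machine factors its subsampled Hessian by Gaussian
elimination with stochastic rounding, in any fixed precision. Then the
determinantal average of the local Newton steps converges to $\p$ almost
surely as $m\to\infty$.
\end{corollary}

We next ask how much precision it takes to factor a given Hessian or
covariance matrix. Here we need no hypothesis on the growth of entries, even
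though $\Ah$ may be far from positive definite. For uncertainty
quantification, we also bound the error in the determinant and in the
diagonal of the inverse.

\begin{theorem}\label{t:spd}
Let $\H$ be positive definite with diagonal part $\D$, let
$\Ht=\D^{-1/2}\H\D^{-1/2}$, and let $\p=\H^{-1}\g$. Let $\Hh_1,\dots,\Hh_m$
come from independent runs of Gaussian elimination with stochastic rounding
on $\H$, with interchanges only at zero pivots. Suppose that
\[
\eta:=C'u\,\|\Ht^{-1}\|_F\sqrt{d\log(2dm/\delta)}\ \le\ 1.
\]
Then, with probability at least $1-\delta$, all pivots are positive and:
\begin{enumerate}
\item[(a)] the determinantal average satisfies
$\|\D^{1/2}(\widehat\p_m-\p)\|\le\frac\eta{\sqrt m}\|\D^{1/2}\p\|$;
\item[(b)] refinement with $\Hh_1$ satisfies
$\|\D^{1/2}(\p_j-\p)\|\le\eta^j\|\D^{1/2}\p\|$ for all $j\ge1$;
\item[(c)] $\frac1m\sum_t\det(\Hh_t)$, and every diagonal entry of the
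determinantal average for $\H^{-1}$, have relative error at most
$\eta/\sqrt m$.
\end{enumerate}
\end{theorem}

The factor $u\sqrt d\,\|\Ht^{-1}\|_F$ in (a) and in the determinant bound is
attained by the algorithm itself. It also matters that the entries $(i,j)$
and $(j,i)$ are rounded separately. Symmetric errors of the same size can
bias the determinant by a factor exponential in $d$. Both facts are proved in
Appendix~\ref{a:tight}.

\subsection{Related work}

Since \cite{DM19}, inversion bias has been studied for surrogate sketches
\cite{DBPM20}, sparse sketches \cite{DLDM21} and row sampling \cite{NLLM25}.
The identity for the expected determinant was extended to independent sums
and products in \cite{DLM20}. In these works the input is random and the
inversion is exact. That minors are affine along rank-one directions is
classical, and Kyng and Sachdeva \cite{KS16} analyzed randomized elimination
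of graph Laplacians as a matrix martingale. Theorem~\ref{t:key} follows
quickly once these two viewpoints are combined. Most of our work goes into
the quantitative results.

In rounding error analysis, the worst-case condition for factoring a positive
definite matrix is $ud^2\|\Ht^{-1}\|\lesssim1$ \cite{Dem89,Hig02}. The
probabilistic backward error bounds of \cite{HM19a,CHM21} lead to
$ud^{3/2}\|\Ht^{-1}\|\lesssim1$, up to logarithms. Our condition
$ud^{1/2}\|\Ht^{-1}\|_F\lesssim1$ allows a roundoff that is larger by a
further factor between $\sqrt d$ and $d$. The closest work on refinement is
the recent preprint \cite{JEA26}. It treats the rounding errors, propagated
through $\A^{-1}$, as a martingale, and bounds their norm using the sum of
their second moments. For uniform variances this sum is $d\theta^2$, while
Theorem~\ref{t:refine} needs only $\theta^2$ to be small. For ill-conditioned
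systems, Higham and Mary \cite{HM19b} observed that the preconditioned error
tends to have low numerical rank. The first term of the series $\Vc$ is
familiar from first-order statistical perturbation theory
\cite{Tur48,Fle85,Ste90}. To our knowledge, a bound of this form that holds
to all orders is new.

Our proofs borrow three ideas. Eigenvalues of matrices with independent
entries have been located through the coefficients of the characteristic
polynomial in \cite{BZ20,BCG22}; see also \cite{CCF21} on the benefits of
asymmetric noise. Lemma~\ref{l:compare} adapts Bonami's hypercontractive
inequality \cite{Bon70} to adaptive errors, using uniform smoothness as in
\cite{Pin94}. Bounding Krylov methods through the growth of a determinant and
a resolvent follows Nevanlinna \cite{Nev93}. The main new ingredient is
Lemma~\ref{l:minors}, an inequality for principal minors, which lets us treat
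every matrix and every budget without a dimension factor.

\section{Expectation identities for computed determinants and adjugates}

In this section we prove Theorem~\ref{t:key} and Corollary~\ref{c:limit}. We
use binary floating-point numbers with unbounded exponent, and $u$ is their
spacing in $[1,2)$. Each call of the rounding map $\sr$ uses fresh randomness
and satisfies $\E[\sr(y)]=y$ and $|\sr(y)-y|\le u|y|$.

The elimination starts from $a_{ij}=\sr(A_{ij})$. At step $k$, it permutes
the remaining rows and columns by any rule that leaves either $a_{kk}\ne0$ or
$a_{ik}=0$ for all $i\ge k$. In the second case the multipliers are zero and
nothing is done. In the first case it computes
\[
L_{ik}=\sr(a_{ik}/a_{kk})\quad(i>k),\qquad\text{and then}\qquad
a_{ij}\leftarrow\sr\big(a_{ij}-\sr(L_{ik}a_{kj})\big)\quad(i,j>k).
\]
Let $\mathbf L$ be the unit lower triangular matrix of multipliers and
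$\mathbf U$ the final upper triangle. Then $\Ah$ is $\mathbf{LU}$ with the
permutations undone.

\begin{lemma}\label{l:backward}
We have $\Ah-\A=\sum_s\xi_s\e_{i_s}\e_{j_s}^\top$, with one term per
rounding, where $(i_s,j_s)$ is known before that rounding and $\xi_s$ has
conditional mean zero. Under partial pivoting, as long as all $|A_{ij}|$ and
$|a_{ij}|$ are at most $g$, the budget used at each position is at most
$5du^2g^2$.
\end{lemma}
\begin{proof}
We charge each rounding to the original position of the entry being
processed. Rounding an input or a difference $y$ contributes
$\xi=\sr(y)-y$, and rounding a product $y$ contributes $\xi=y-\sr(y)$. In
these cases $h=u|y|$. A multiplier contributes $\xi=L_{ik}a_{kk}-a_{ik}$,
with $h=u|a_{ik}|$. All of these have conditional mean zero.

Index the entries by their final order, and let $\Delta_{ij}$ be the total
charge at $(i,j)$. Each update adds $-L_{ik}U_{kj}$ and two charges to
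$a_{ij}$. Therefore $A_{ij}+\Delta_{ij}-\sum_{k<\min(i,j)}L_{ik}U_{kj}$
equals $U_{ij}$ for $i\le j$, and $L_{ij}U_{jj}$ for $i>j$. This says that
$\mathbf{LU}=\A+\De$.

With partial pivoting, $|L_{ik}|\le1$ and
$|\sr(L_{ik}a_{kj})|\le|a_{kj}|$, because $\pm1$ and $\pm a_{kj}$ are
representable. So $h\le2ug$ for a difference and $h\le ug$ otherwise. The
budget used is at most $(2+5(d-1))u^2g^2$.
\end{proof}

\begin{lemma}\label{l:mart}
Let $\A_s=\A_{s-1}+\xi_s\Z_s$ be a bounded sequence, where $\Z_s$ has rank at
most one and is determined before step $s$, and $\xi_s$ has conditional mean
zero. Then every minor of $\A_s$ is a martingale.
\end{lemma}
\begin{proof}
Every submatrix of $\Z_s$ has rank at most one. Hence a minor of
$\A_{s-1}+\xi\Z_s$ is an affine function of $\xi$, with coefficients that are
known before step $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:key}]
A run has finitely many outcomes, so Lemma~\ref{l:mart} applies to the
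partial sums in Lemma~\ref{l:backward}. The determinant and the entries of
the adjugate are signed minors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:limit}]
Start from $\H$ and reveal the sampling indicators $b_i$ one at a time. Each
adds the centered rank-one term $(\frac{b_i}k-\frac1n)\v_i\v_i^\top$. Then
append the roundings. By Lemma~\ref{l:mart}, the computed matrix has expected
determinant $\det(\H)>0$ and expected adjugate $\adj(\H)$. The strong law of
large numbers completes the proof.
\end{proof}

These two proofs use only that $\sr$ is unbiased. So they also cover
incomplete factorizations that drop small entries at random and rescale the
survivors.

\section{Finite-sample error analysis}

In this section we prove Theorem~\ref{t:finite}. Write $\G=\A^{-1}$ and
\[
f(\De)=\frac{\det(\A+\De)}{\det(\A)},\qquad
F(\De)=\frac{\adj(\A+\De)\,\Y}{\det(\A)}-f(\De)\,\X .
\]
These polynomials are affine in each entry of $\De$. They satisfy
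$f(\zero)=1$, $F(\zero)=\zero$ and
\begin{equation}\label{eq:ratio}
\widehat\X_m-\X=\frac{\sum_tF(\De_t)}{\sum_tf(\De_t)} .
\end{equation}
We first bound the moments of such polynomials by their coefficients, and
then bound the coefficients.

Let $P(y)=\sum_{I\subseteq\Omega}P_Iy^I$ be a polynomial with coefficients in
a Hilbert space, where $\Omega$ is a finite set of positions and
$y^I=\prod_{\alpha\in I}y_\alpha$. Given a budget
$(S_\alpha)_{\alpha\in\Omega}$, put
\[
\Nc_\mu(P)=\sum_{I\subseteq\Omega}\mu^{|I|}\,S^I\,\|P_I\|^2 .
\]

\begin{lemma}\label{l:compare}
If $\De$ is an entrywise martingale with budget $\S$ and $q\ge2$, then
$\E\big[\|P(\De)\|^q\big]^{2/q}\le\Nc_{q-1}(P)$.
\end{lemma}
\begin{proof}
We recall that for vectors $a,b$ and a centered real variable with
$|\xi|\le h$,
\begin{equation}\label{eq:smooth}
\E\big[\|a+\xi b\|^q\big]^{2/q}\le\|a\|^2+(q-1)h^2\|b\|^2 .
\end{equation}
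This is clear for $a=0$. Otherwise let $\varphi(t)=\E\|a+t\xi b\|^q>0$. Then
$\varphi'(0)=0$, and H\"older's inequality gives
$\varphi''\le q(q-1)\varphi^{1-2/q}h^2\|b\|^2$. Since $2/q\le1$, we get
$(\varphi^{2/q})''\le\frac2q\varphi^{2/q-1}\varphi''\le2(q-1)h^2\|b\|^2$.
Integrating twice proves \eqref{eq:smooth}.

Let $y_s$ be the martingale after $s$ steps, and let
$v_s=(q-1)(\S-\sum_{s'\le s}h_{s'}^2\Z_{s'})\ge0$ be the scaled unused
budget. With $\partial_I$ denoting the mixed derivative in the variables of
$I$, define
\[
\Psi_s=\sum_{I\subseteq\Omega}v_s^I\,\|\partial_IP(y_s)\|^2 .
\]
Then $\Psi_0=\Nc_{q-1}(P)$ and $\Psi_T\ge\|P(\De)\|^2$, so it suffices to
show that $\Psi_s^{q/2}$ is a supermartingale. Condition on the past before
step $s$. This fixes $v_s$ and the position $\alpha$ to be changed. Form two
vectors indexed by the sets $I\not\ni\alpha$:
\[
a=\Big(\sqrt{v_s^I}\,\partial_IP(y_{s-1})\Big)_I,\qquad
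b=\Big(\sqrt{v_s^I}\,\partial_{I\cup\{\alpha\}}P(y_{s-1})\Big)_I .
\]
Since $P$ is affine in the variable $\alpha$,
\[
\Psi_s=\|a+\xi_sb\|^2+v_{s,\alpha}\|b\|^2,\qquad
\Psi_{s-1}=\|a\|^2+\big(v_{s,\alpha}+(q-1)h_s^2\big)\|b\|^2 .
\]
Now apply \eqref{eq:smooth} to the vectors $(a,\sqrt{v_{s,\alpha}}\,b)$ and
$(b,0)$.
\end{proof}

The coefficients of $f$ and $F$ will turn out to be principal minors of a
nonsymmetric matrix $\K$. The Cauchy--Binet formula bounds the sum of their
squares by $\exp(\|\K\|_F^2)$, but this only leads back to a bound through
$\|\A^{-1}\De\|_F$. The next lemma shows that only the closed walks in $\K$
matter.

\begin{lemma}\label{l:minors}
Let $\K$ be a real square matrix such that $\R=\K^{\circ2}$ has
$\rho(\R)<1/\ee$, and let $\zeta=1/\det(\I-\ee\R)$. Then, for any vectors
$\r,\c$,
\begin{align*}
\mathrm{(a)}\quad&\sum_I\det(\K_{I,I})^2\le\zeta,\\
\mathrm{(b)}\quad&\sum_I\det\begin{pmatrix}0&\r_I^\top\\ \c_I&\K_{I,I}\end{pmatrix}^2
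\le4\ee^2\zeta\,(\r^{\circ2})^\top(\I-\ee\R)^{-1}\c^{\circ2},
\end{align*}
where the sums run over all index sets and the empty determinant is $1$.
\end{lemma}
\begin{proof}
(a) The vector $\v^\top=\one^\top\sum_{j\ge0}(\ee\R)^j$ is positive and
satisfies $\ee\,\v^\top\R\le\v^\top$. Replacing $K_{\alpha\beta}$ by
$\sqrt{v_\alpha/v_\beta}\,K_{\alpha\beta}$ changes neither the principal
minors nor $\zeta$. So we may assume that every column of $\R$ sums to at
most $1/\ee$. Hadamard's inequality gives
\[
\det(\K_{I,I})^2\le\prod_{\alpha\in I}\sum_{\beta\in I}R_{\alpha\beta}
=\sum_{\phi:I\to I}\ \prod_{\alpha\in I}R_{\alpha,\phi(\alpha)} .
\]
View $(I,\phi)$ as a directed graph with edges $\alpha\to\phi(\alpha)$, and
let the weight of a graph be the product of $R_{\alpha\beta}$ over its edges.
This graph consists of disjoint cycles, together with a tree directed toward
each vertex on a cycle.

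Let $T_\beta^{(h)}$ be the total weight of all trees of height at most $h$
directed toward $\beta$, on any vertex set. Then $T_\beta^{(0)}=1$. A tree is
determined by the children of its root and their subtrees. Dropping the
requirement that these subtrees be disjoint, we get by induction
\[
T_\beta^{(h+1)}\le\prod_\alpha\big(1+R_{\alpha\beta}T_\alpha^{(h)}\big)
\le\exp\Big(\ee\sum_\alpha R_{\alpha\beta}\Big)\le\ee .
\]
So summing over the attached trees costs a factor of at most $\ee$ per cycle
vertex. Let $\gamma$ range over the simple directed cycles, including loops,
with weight $w(\gamma)$. Dropping disjointness again,
\[
\sum_I\det(\K_{I,I})^2\le\prod_\gamma\big(1+\ee^{|\gamma|}w(\gamma)\big)
\le\exp\Big(\sum_{j\ge1}\frac{\ee^j}j\tr(\R^j)\Big)=\zeta,
\]
because each cycle of length $j$ occurs $j$ times in $\tr(\R^j)$.

(b) Let $\nu=\ee^2(\r^{\circ2})^\top(\I-\ee\R)^{-1}\c^{\circ2}$, and choose
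$t>0$ with $t\nu\le\frac12$. Let
$\K'=\big(\begin{smallmatrix}0&\sqrt t\,\r^\top\\ \c&\K\end{smallmatrix}\big)$
and $\R'=(\K')^{\circ2}$. For $0\le s\le\ee$,
\[
\det(\I-s\R')=\det(\I-s\R)\Big(1-ts^2(\r^{\circ2})^\top(\I-s\R)^{-1}\c^{\circ2}\Big)
\ge\tfrac12\det(\I-s\R)>0 .
\]
The spectral radius of a nonnegative matrix is an eigenvalue, so
$\rho(\R')<1/\ee$. Apply (a) to $\K'$ and keep only the minors that contain
the new index. This bounds the sum in (b) by $2\zeta/t$. Take $t=1/(2\nu)$,
or let $t\to\infty$ if $\nu=0$.
\end{proof}

\begin{corollary}\label{c:coef}
If $\ee\mu\theta^2\le\frac12$, then $\Nc_\mu(f-1)\le2\ee\mu\theta^2$ and, in
the seminorm $\|\cdot\|_\W$, $\Nc_\mu(F)\le22\,\Vc(\ee\mu)$.
\end{corollary}
\begin{proof}
Index the positions by $\alpha=(i_\alpha,j_\alpha)$. Write
$\De=\P\mathbf\Xi\Q^\top$, where $\P$ and $\Q$ have columns $\e_{i_\alpha}$
and $\e_{j_\alpha}$, and $\mathbf\Xi$ is diagonal with entries
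$\Delta_\alpha$. Let $\K_0=\Q^\top\G\P$, and let $\x$ be column $l$ of $\X$.
The identities of Sylvester and Woodbury give
\[
f(\De)=\det(\I+\K_0\mathbf\Xi),\qquad
F(\De)_{kl}=\det\begin{pmatrix}0&\e_k^\top\G\P\mathbf\Xi\\
\Q^\top\x&\I+\K_0\mathbf\Xi\end{pmatrix}.
\]
Let $\K$ and $\r^\top$ be $\K_0$ and $\e_k^\top\G\P$ with each column $\beta$
multiplied by $\sqrt{\mu S_\beta}$, and let $\c=\Q^\top\x$. Expanding in
principal minors shows that $\Nc_\mu(f)$ and $\Nc_\mu(F_{kl})$ are the two
sums in Lemma~\ref{l:minors}.

Define $\N$ by $N_{k\beta}=\mu\,G_{k,i_\beta}^2S_\beta$. Then $\R=\Q^\top\N$
and $\N\Q^\top=\mu\B$, while $(\r^{\circ2})^\top=\e_k^\top\N$ and
$\c^{\circ2}=\Q^\top\x^{\circ2}$. Consequently,
\[
\tr(\R^j)=\mu^j\tr(\B^j)\le(\mu\theta^2)^j,\qquad
(\r^{\circ2})^\top\R^{j-1}\c^{\circ2}=\big[(\mu\B)^j\X^{\circ2}\big]_{kl}
\qquad(j\ge1).
\]
The first relation gives $\rho(\R)=\limsup_j\tr(\R^j)^{1/j}<1/\ee$ and
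$\zeta\le(1-\ee\mu\theta^2)^{-1}\le2$. Part (a) of the lemma now yields
$\Nc_\mu(f-1)\le\zeta-1\le2\ee\mu\theta^2$. Part (b) yields
$\Nc_\mu(F_{kl})\le8\ee\sum_{j\ge1}[(\ee\mu\B)^j\X^{\circ2}]_{kl}$. Multiply
by $W_{kl}$ and sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Let $\mu=\log(\ee/\delta)$ and $q=\mu+1$. Running the $m$ martingales one
after another gives a single entrywise martingale on $md^2$ positions. Let
$\bar f=\frac1m\sum_tf(\De_t)$ and $\bar F=\frac1m\sum_tF(\De_t)$. The
summands of $\bar f-1$ and $\bar F$ use disjoint variables and have no
constant term. Hence $\Nc_\mu(\bar f-1)=\Nc_\mu(f-1)/m$ and
$\Nc_\mu(\bar F)=\Nc_\mu(F)/m$.

A nonnegative variable exceeds $\ee$ times its $L^q$ norm with probability at
most $\ee^{-q}\le\delta/2$. So, by Lemma~\ref{l:compare} and
Corollary~\ref{c:coef}, with probability at least $1-\delta$,
\[
|\bar f-1|^2\le\frac{2\ee^3\mu\theta^2}m\le\frac{\ell\theta^2}{2m}\le\frac14,
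\qquad
\|\bar F\|_\W^2\le\frac{22\ee^2\,\Vc(\ee\mu)}m .
\]
This proves (a). Since $c\,\Vc(t)\le\Vc(ct)$ for $c\ge1$, \eqref{eq:ratio}
gives $\|\widehat\X_m-\X\|_\W^2\le\Vc(88\ee^3\mu)/m$, which proves (b).
\end{proof}

\section{Convergence analysis for a single factorization}

In this section we prove Theorems~\ref{t:refine} and~\ref{t:gmres}, by
evaluating $f$ and $F$ at complex multiples of $\De$. Suppose that $\Ah$ is
invertible, and let $\T=\I-\Ah^{-1}\A=\Ah^{-1}\De$. The error of refinement
is $\x-\x_j=\T^j\x$. With $z=1-\omega$ we have
$\I-\omega\T=\Ah^{-1}(\A+z\De)$. Hence
$\det(\I-\omega\T)=f(z\De)/f(\De)$ and, for small $\omega$,
\begin{equation}\label{eq:gen}
\sum_{j\ge0}\omega^j\,\T^j\x
=\x+\omega(\A+z\De)^{-1}\De\x
=\x-\omega\,\frac{F(z\De)/z}{f(z\De)} .
\end{equation}
Here $F(z\De)/z$ is a polynomial in $z$, because $F(\zero)=\zero$.

\begin{proof}[Proof of Theorem~\ref{t:refine}]
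Let $\mu$ and $q$ be as in the previous proof, and let $R=4r$. Denote by
$f_k$ and $F_k$ the homogeneous parts of degree $k$. Apply
Lemma~\ref{l:compare} to the vector-valued polynomials $(R^kf_k)_{k\ge1}$ and
$(R^kF_k)_{k\ge1}$. Their values of $\Nc_\mu$ are $\Nc_{\mu R^2}(f-1)$ and
$\Nc_{\mu R^2}(F)$. By Corollary~\ref{c:coef}, with probability at least
$1-\delta$,
\[
\sum_{k\ge1}R^{2k}f_k(\De)^2\le2\ee^3\mu R^2\theta^2\le\frac34,\qquad
N^2:=\sum_{k\ge1}R^{2k}\|F_k(\De)\|_\W^2\le22\ee^2\Vc(\ee\mu R^2)\le\Vc(\ell r^2).
\]
On this event, the Cauchy--Schwarz inequality gives, for all $|z|\le R/2$,
\[
|f(z\De)-1|\le\tfrac12,\qquad\|F(z\De)/z\|_\W\le\sqrt{4/3}\;N/R .
\]
This disc contains $z=1-\omega$ whenever $|\omega|\le r$. So $\Ah$ is
invertible and $\det(\I-\omega\T)\ne0$ for $|\omega|\le r$, which gives
$\rho(\T)<1/r$. On the same set, the fraction in \eqref{eq:gen} is analytic
and has norm at most $N/r$. Its Taylor coefficient of order $j-1$ is
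$-\T^j\x$, so Cauchy's estimate yields $\|\T^j\x\|_\W\le Nr^{-j}$. For a
uniform budget, take $r^{-1}=\theta\sqrt{2\ell}$ and use \eqref{eq:uniform}.
\end{proof}

For large $\theta$ the denominator in \eqref{eq:gen} may vanish, so we
multiply through by it. This requires coefficient bounds without a smallness
condition.

\begin{lemma}\label{l:uniform}
For a uniform budget $\sigma^2$, let $\gamma_i=\sigma^2/s_i^2$ and
\[
Z(\mu)=\sum_{J\subseteq[d]}|J|!\,\mu^{|J|}\gamma^J
=\int_0^\infty\ee^{-t}\prod_{i=1}^d(1+t\mu\gamma_i)\,dt .
\]
Then $\Nc_\mu(f)=Z(\mu)$ and, in the Euclidean norm,
$\Nc_\mu(F)\le Z(2\mu)\|\x\|^2$.
\end{lemma}
\begin{proof}
Distinct multi-affine monomials in independent centered variables are
orthogonal. So $\Nc_\mu(P)=\E\|P(\mathbf\Gamma)\|^2$, where $\mathbf\Gamma$
has independent $N(0,\mu\sigma^2)$ entries. By the orthogonal invariance of
$\mathbf\Gamma$, we may assume that $\A=\mathrm{diag}(s_i)$. Then
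$\M=\G\mathbf\Gamma$ has independent entries, with variance $\mu\gamma_i$ in
row $i$. Its distinct minors are orthogonal, and a minor with row set $J$ has
second moment $|J|!\,\mu^{|J|}\gamma^J$.

The first claim follows from $f=\sum_J\det(\M_{J,J})$. For the second,
$F=-\adj(\I+\M)\M\x$. By Cramer's rule, its $i$th coordinate is
\[
\sum_{J\ni i}\ \sum_{l\notin J\setminus\{i\}}\pm\,x_l\,
\det\big(\M_{J,(J\setminus\{i\})\cup\{l\}}\big).
\]
The minors in this sum are distinct. Summing over $i$ gives
$\Nc_\mu(F)\le\|\x\|^2\sum_J|J|\,|J|!\,\mu^{|J|}\gamma^J$, and
$|J|\le2^{|J|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gmres}]
We may assume that $\|\x\|=1$. With $z=1-\omega$, define the polynomials
\[
\phi(\omega)=f(z\De)=\sum_i\phi_i\omega^i,\qquad
\Phi(\omega)=f(z\De)\,\x-\omega F(z\De)/z=\sum_i\Phi_i\omega^i .
\]
If $|\omega|=2$, then $1\le|z|\le3$. Lemma~\ref{l:compare} with $q=2$ and
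Lemma~\ref{l:uniform} give $\E|\phi(\omega)|^2\le Z(18)$ and
$\E\|\Phi(\omega)\|^2\le9Z(18)$. Moreover,
\[
Z(18)=2\int_0^\infty\ee^{-2t}\prod_i(1+36t\gamma_i)\,dt\le2\ee^{k_\sigma}.
\]
By Parseval's identity on $|\omega|=2$ and Markov's inequality, with
probability at least $1-\delta$,
\[
\sum_i4^i\big(\phi_i^2+\|\Phi_i\|^2\big)\le N^2:=20\,\ee^{k_\sigma}/\delta .
\]
The assumption on $j$ gives $N2^{-j}\le\epsilon/2$.

Let $\psi(t)=\sum_{i\le j}\phi_it^{j-i}$. Multiplying \eqref{eq:gen} by
$\phi(\omega)$ and comparing coefficients shows that $\psi(\T)\x=\Phi_j$,
which has norm at most $\epsilon/2$. Since $\phi(1)=f(\zero)=1$, we also have
$|\psi(1)-1|\le\sum_{i>j}|\phi_i|\le N2^{-j}\le\frac12$. So the vector
$\x'=\x-\psi(\T)\x/\psi(1)$ is within distance $\epsilon$ of $\x$. Finally,
$1-\psi(t)/\psi(1)=\chi(t)(1-t)$ for a polynomial $\chi$ of degree less than
$j$. Thus $\x'=\chi(\T)\Ah^{-1}\y$ lies in the stated space, over which
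right-preconditioned GMRES minimizes the residual.
\end{proof}

To verify \eqref{eq:ksigma}, note that
$k_\sigma=\max_t\{\sum_i\log(1+36t\gamma_i)-t\}$. In the first case, the
expression in braces is at most $k\log(1+36t\gamma_1)-t/2$. Put $t=2ky$ and
use $1+cy\le(1+c)\ee^y$. In the second case,
$\sum_i\log(1+c/i^2)\le\int_0^\infty\log(1+c/y^2)\,dy=\pi\sqrt c$. So the
expression is at most $6\pi\sqrt{t\gamma_1}-t\le9\pi^2\gamma_1$.

\begin{thebibliography}{NLLM25}
\small
\bibitem[BCG22]{BCG22} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada.
Convergence of the spectral radius of a random matrix through its
characteristic polynomial. \emph{Probab. Theory Related Fields}, 2022.
\bibitem[Bon70]{Bon70} A.~Bonami. \'Etude des coefficients de Fourier des
fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 1970.
\bibitem[BZ20]{BZ20} A.~Basak and O.~Zeitouni. Outliers of random
perturbations of Toeplitz matrices with finite symbols. \emph{Probab. Theory
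Related Fields}, 2020.
\bibitem[CCF21]{CCF21} Y.~Chen, C.~Cheng and J.~Fan. Asymmetry helps:
eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank
matrices. \emph{Ann. Statist.}, 2021.
\bibitem[CH17]{CH17} E.~Carson and N.~J. Higham. A new analysis of iterative
refinement and its application to accurate solution of ill-conditioned sparse
linear systems. \emph{SIAM J. Sci. Comput.}, 2017.
\bibitem[CHM21]{CHM21} M.~P. Connolly, N.~J. Higham and T.~Mary. Stochastic
rounding and its probabilistic backward error analysis. \emph{SIAM J. Sci.
Comput.}, 2021.
\bibitem[DBPM20]{DBPM20} M.~Derezi\'nski, B.~Bartan, M.~Pilanci and M.~W.
Mahoney. Debiasing distributed second order optimization with surrogate
sketching and scaled regularization. \emph{NeurIPS}, 2020.
\bibitem[Dem89]{Dem89} J.~Demmel. On floating point errors in Cholesky.
LAPACK Working Note 14, 1989.
\bibitem[DLDM21]{DLDM21} M.~Derezi\'nski, Z.~Liao, E.~Dobriban and M.~W.
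Mahoney. Sparse sketches with small inversion bias. \emph{COLT}, 2021.
\bibitem[DLM20]{DLM20} M.~Derezi\'nski, F.~Liang and M.~W. Mahoney. Exact
expressions for double descent and implicit regularization via surrogate
random design. \emph{NeurIPS}, 2020.
\bibitem[DM19]{DM19} M.~Derezi\'nski and M.~W. Mahoney. Distributed
estimation of the inverse Hessian by determinantal averaging.
\emph{NeurIPS}, 2019. arXiv:1905.11546.
\bibitem[Fle85]{Fle85} R.~Fletcher. Expected conditioning. \emph{IMA J.
Numer. Anal.}, 1985.
\bibitem[Hig02]{Hig02} N.~J. Higham. \emph{Accuracy and Stability of
Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem[HM19a]{HM19a} N.~J. Higham and T.~Mary. A new approach to
probabilistic rounding error analysis. \emph{SIAM J. Sci. Comput.}, 2019.
\bibitem[HM19b]{HM19b} N.~J. Higham and T.~Mary. A new preconditioner that
exploits low-rank approximations to factorization error. \emph{SIAM J. Sci.
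Comput.}, 2019.
\bibitem[JEA26]{JEA26} Just enough accuracy for iterative refinement.
Preprint, arXiv:2612.31671, 2026.
\bibitem[KS16]{KS16} R.~Kyng and S.~Sachdeva. Approximate Gaussian
elimination for Laplacians: fast, sparse, and simple. \emph{FOCS}, 2016.
\bibitem[Nev93]{Nev93} O.~Nevanlinna. \emph{Convergence of Iterations for
Linear Equations}. Birkh\"auser, 1993.
\bibitem[NLLM25]{NLLM25} C.~Niu, Z.~Liao, Z.~Ling and M.~W. Mahoney.
Fundamental bias in inverting random sampling matrices with application to
sub-sampled Newton. arXiv:2502.13583, 2025.
\bibitem[Pin94]{Pin94} I.~Pinelis. Optimum bounds for the distributions of
martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem[Ste90]{Ste90} G.~W. Stewart. Stochastic perturbation theory.
\emph{SIAM Review}, 1990.
\bibitem[Tur48]{Tur48} A.~M. Turing. Rounding-off errors in matrix processes.
\emph{Quart. J. Mech. Appl. Math.}, 1948.
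\bibitem[TV10]{TV10} T.~Tao and V.~Vu. Random matrices: universality of ESDs
and the circular law. \emph{Ann. Probab.}, 2010.
\end{thebibliography}

\appendix

\section{Proof of the guarantee for positive definite matrices}

Here we prove Theorem~\ref{t:spd}. The only properties of rounding that we
use, unbiasedness and relative error at most $u$, are invariant under
diagonal scaling. So we may assume that $\H=\Ht$. Let $\G=\H^{-1}$, and note
that $\|\G\|\ge1$. Set
\[
\sigma^2=20du^2,\qquad\theta=\sigma\|\G\|_F,\qquad
\delta'=\frac\delta{5md^3},\qquad\ell=C\log(\ee/\delta'),
\]
and choose $C'$ so that $12\theta\sqrt\ell\le\eta$.

The size of each rounding error depends on the computed entries, which in
turn depend on the earlier errors. We break this circle with a stopping time.
Call a matrix \emph{tame} if its leading principal minors are positive and,
for each $0\le k<d$, all entries of the exact Schur complement of its leading
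$k\times k$ block lie in $[-2,2]$. We call these the entries of level $k$.
The matrix $\H$ is tame, and its entries of every level lie in $[-1,1]$.

\paragraph{Tameness bounds the budget.}
Let $\H_s$ be $\H$ plus the first $s$ charges of Lemma~\ref{l:backward}, and
stop this sequence as soon as it is not tame. Consider a rounding in step
$k$, made before stopping. By the telescoping in Lemma~\ref{l:backward}, the
entries of level $k-1$ of $\H_s$ are the values $a_{ij}$ at the start of the
step, plus the charges made so far in this step. In particular $a_{kk}>0$, so
there is no interchange. There are three cases.
\begin{itemize}
\item Before a multiplier is rounded, $a_{ik}$ is an entry of level $k-1$, so
$h\le2u$. Afterwards this entry equals $L_{ik}a_{kk}$.
\item Before a product is rounded, $a_{ij}$ and $a_{ij}-L_{ik}a_{kj}$ are
entries of levels $k-1$ and $k$, so $h\le4u$.
\item Before a difference is rounded, $a_{ij}-\sr(L_{ik}a_{kj})$ is an entry
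of level $k$, so $h\le2u$.
\end{itemize}
Rounding the input has $h\le u$. So the stopped error $\De$ is an entrywise
martingale with uniform budget $(5+20(d-1))u^2\le\sigma^2$. The same holds
for each of its submatrices.

\paragraph{The budget implies tameness.}
Fix $0\le k<d$ and $i,j>k$. Let $\M$ be the leading $k\times k$ block of
$\H$, and let $\h_i$ consist of the first $k$ entries of column $i$. Let
$s=H_{ij}-\h_i^\top\M^{-1}\h_j\in[-1,1]$, and define
\[
\N=\begin{pmatrix}\M&\h_j\\ \h_i^\top&H_{ij}+1-s\end{pmatrix},
\qquad\text{so that}\qquad
\N^{-1}=\begin{pmatrix}\M^{-1}&\zero\\ \zero&0\end{pmatrix}
+\begin{pmatrix}-\M^{-1}\h_j\\1\end{pmatrix}
\begin{pmatrix}-\M^{-1}\h_i\\1\end{pmatrix}^{\!\top}
\]
and $\det(\N)=\det(\M)$. By eigenvalue interlacing,
$\|\M^{-1}\|_F\le\|\G\|_F$ and
$\|\M^{-1}\h_i\|^2\le\|\G\|\,\h_i^\top\M^{-1}\h_i\le\|\G\|$. Hence
$\|\N^{-1}\|_F\le3\|\G\|_F$.

Apply Theorem~\ref{t:finite}(a) with $m=1$ to every leading block of $\H$ and
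to every $\N$, each perturbed by the matching submatrix of $\De$. With
probability at least $1-2d^3\delta'$, all these determinants have relative
error at most $3\theta\sqrt\ell\le\frac14$. Then the leading minors of
$\H+\De$ are positive. With hats marking the perturbed matrices, its $(i,j)$
entry of level $k$ is
\[
s-1+\det(\widehat\N)/\det(\widehat\M)\ \in\ s-1+\big[\tfrac35,\tfrac53\big]
\ \subseteq\ [-2,2].
\]
So $\H+\De$ is tame. This means that the sequence was never stopped, and that
$\H+\De$ is the matrix actually computed.

\paragraph{Conclusion.}
Apply Theorems~\ref{t:finite} and~\ref{t:refine} to the stopped martingales,
with failure probability $\delta'$. By \eqref{eq:uniform} and
$\theta\sqrt{2\ell}\le\eta$, this gives (a), (b) and the determinant bound in
(c). For a diagonal entry, take $\y=\e_i$ and put all the weight on
coordinate $i$. By \eqref{eq:uniform}, the squared error is at most
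\[
\frac{2\ell\sigma^2}m\|\G\e_i\|^4\le\frac{2\ell\sigma^2}m\|\G\|^2G_{ii}^2
\le\frac{\eta^2}mG_{ii}^2 .
\]
The total failure probability is at most $(2md^3+d+2)\delta'\le\delta$.
\qed

\section{Tightness}\label{a:tight}

By \eqref{eq:ratio} and the central limit theorem,
$\sqrt m(\widehat\x_m-\x)$ tends to a Gaussian vector with mean square
$\E\|F(\De)\|^2$. Likewise, the averaged determinant has relative variance
$\mathrm{Var}(f(\De))/m$. We first bound these two quantities from below, and
then show that two of our hypotheses are needed.

\paragraph{The error bound and the threshold.}
Let $\De$ have independent entries $\pm\sigma$ with fair signs. The linear
parts of $f$ and $F$ are $\tr(\G\De)$ and $-\G\De\x$, and they are orthogonal
to the remaining parts. So, for \emph{every} $\A$ and $\x$,
\[
\mathrm{Var}(f)\ge\theta^2,\qquad\E\|F\|^2\ge\theta^2\|\x\|^2 .
\]
Moreover, $\E[f^2]=Z(1)$ by Lemma~\ref{l:uniform}. For $\A=\I$ this equals
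\begin{equation}\label{eq:transition}
\sum_{j=0}^d\theta^{2j}\prod_{i<j}\Big(1-\frac id\Big).
\end{equation}
For $\theta<1$ the sum is at most $1/(1-\theta^2)$. For $\theta>1$, the term
$j=\lfloor(1-1/\theta)d\rfloor$ is at least $\theta^j$, which is exponential
in $d$.

Keep $\A=\I$, fix $\theta=\sigma\sqrt d<1$, and let $d\to\infty$. By the
circular law \cite{TV10}, the empirical eigenvalue distribution of $\De$
converges in probability to the uniform distribution on the disc of radius
$\theta$. An eigenvalue $\lambda$ of $\De$ gives the eigenvalue
$\lambda/(1+\lambda)$ of $\T$. So, with probability tending to one,
$\rho(\T)\ge\theta/(1-\theta)-o(1)$ whenever $\T$ exists. Thus the rate in
Theorem~\ref{t:refine} is sharp up to a constant, and $\rho(\T)>1$ once
$\theta>\frac12$.

\paragraph{The factor $\sqrt d$ in Gaussian elimination.}
Let $d=2n\ge4$. Suppose that $nu\le\frac14$ and that $\beta=\sqrt{u/2}$ is a
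power of two. Let $s\le\frac14$ be any positive multiple of $u$, let $\J$ be
the $n\times n$ matrix of ones, and set
\[
\H=\begin{pmatrix}\I&\beta\J\\ \beta\J&\frac32\J+s\I\end{pmatrix},
\qquad\tau^2=\frac{n(n-1)u^2}{4s^2}.
\]
This matrix has the eigenvalues $1$ and $s$, each $n-1$ times. The other two
are those of
$\big(\begin{smallmatrix}1&\beta n\\ \beta n&3n/2+s\end{smallmatrix}\big)$,
and are at least its determinant divided by its trace, hence at least
$\frac12$. So $\H$ is positive definite. Its diagonal lies in $[1,2]$, so
$\|\Ht^{-1}\|_F^2\le8n/s^2$, and therefore
\[
\tau^2\ge\tfrac1{128}\,du^2\|\Ht^{-1}\|_F^2 .
\]
In each of the first $n$ steps, the only inexact operations subtract $u/2$
from the entries of the lower right block. These entries stay in $[1,2)$, so
each rounding error is $\pm u/2$ with an independent fair sign. After these
steps, the block carries independent errors of variance $nu^2/4$. The
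corresponding block of $\H^{-1}$ has the eigenvalue $1/s$ with multiplicity
$n-1$. By Lemma~\ref{l:mart}, $f$ and $F$ are martingales, so the later
roundings can only increase their second moments. As before, for every $\p$
supported on the last $n$ coordinates,
\[
\mathrm{Var}(f)\ge\tau^2,\qquad\E\|F\|^2\ge\tau^2\|\p\|^2 .
\]
If $\tau\ge2$, the computation in \eqref{eq:transition} also gives
$\E[f^2]\ge2^{\lfloor(n-1)/2\rfloor}$. So the parameter $\eta$ in
Theorem~\ref{t:spd} is optimal up to the logarithm, both as an error bound
and as the threshold for well-behaved weights.

\paragraph{The spectral radius of $\B$ cannot replace $\theta^2$.}
Let $\A=\big(\begin{smallmatrix}1&-\one^\top\\ \zero&\I_n\end{smallmatrix}\big)$
and $\y=(0,\one)$. Perturb the diagonal of $\I_n$ by independent fair signs
$\xi_i=\pm\epsilon$. Then $\rho(\B)=\epsilon^2$ and $\theta^2=n\epsilon^2$.
For small $\epsilon$ and constant $\delta$, the series in
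Theorem~\ref{t:finite}(b) would bound the error in the first coordinate by
$O(\theta)$. The actual error of one run is
\[
\sum_{i=1}^n\Big(\frac1{1+\xi_i}-1\Big)=\frac{\theta^2-\sum_i\xi_i}{1-\epsilon^2},
\]
which is of order $\theta^2$ when $\theta$ is large. Beyond the threshold,
the inversion bias adds up coherently and the square-root law fails.

\paragraph{Symmetric rounding.}
Let $\De$ be symmetric, with independent fair signs $\pm\sigma$ on and above
the diagonal, and let $\theta=\sigma\sqrt d\le\frac12$. Let $D_k$ be the
expected leading minor of order $k$ of $\I+\De$. Expanding along the last row
and column gives $D_k=D_{k-1}-(k-1)\sigma^2D_{k-2}$, with $D_0=D_1=1$. By
induction, $\frac12\le D_k/D_{k-1}\le1-(k-1)\sigma^2$. Hence
\[
\E\big[\det(\I+\De)\big]\le\ee^{-(d-1)\theta^2/2}.
\]
With independent errors of the same size, the mean is $1$ and the variance is
at most $\frac43\theta^2$.

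\end{document}
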